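# Differential Privacy for Functions and Small Ball Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with bounded sensitivity in an RKHS can be released with $(\alpha,\beta)$-differential privacy by adding a Gaussian process. We determine how far the uniform error of this method can be reduced. The typical size of the process may always be replaced by the $\beta$-quantile of the size of a Gaussian process with one more variable. When the small ball probabilities of that process are regular, no private algorithm does better, up to a constant factor. For the Sobolev kernel $\exp(-\gamma\|x-y\|_1)$ on $[0,1]^d$, the factor $\sqrt{\log(1/\beta)}$ becomes $(\log\log(1/\beta))^{d+1/2}$. The optimality of this exponent is equivalent to the small ball theorem for the Brownian sheet in $d+1$ variables.

## 1 Introduction

Consider a database $D$ that is summarized by a function $f_D$. Suppose that changing one record moves $f_D$ by at most $\Delta$ in the norm of a reproducing kernel Hilbert space (RKHS) with kernel $K$. Hall, Rinaldo and Wasserman [10] showed that
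$$f_D+\frac{\Delta\,c(\beta)}{\alpha}\,G,\qquad c(\beta)=\sqrt{2\log(2/\beta)},\tag{1}$$
is $(\alpha,\beta)$-differentially private, where $G$ is the centered Gaussian process with covariance $K$. They ended by asking how much noise is necessary, and identified $\beta>0$ as the difficult case. In this paper we answer the question for the uniform error.

The answer involves one extra variable. Let $W_t(x)$, $0\le t\le1$, be the centered Gaussian process with covariance $\min(s,t)K(x,y)$, and let $q(\beta)$ be the $\beta$-quantile of $\sup_{t,x}|W_t(x)|$. Then the least error is of order
$$\frac{\Delta\,c(\beta)}{\alpha}\;q(\beta).$$
The upper bound holds for every kernel whose process is continuous, and for every family $\{f_D\}$. The lower bound requires the small ball function of $W$ to behave like a power times a power of a logarithm. It applies to all private algorithms, additive or not, that release the mean of $n$ curves.

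Some consequences on $[0,1]^d$ follow, in units of $\Delta/\alpha$. The error of (1) is of order $\sqrt{\log(1/\beta)}$ in every row.

| Kernel | Order of the least uniform error |
|---|---|
| Gaussian, or Matérn with smoothness $\nu>d/2$ | $1$ |
| $\exp(-\gamma\lVert x-y\rVert_1)$ | $(\log\log(1/\beta))^{d+1/2}$ |
| Matérn with smoothness $\nu<d/2$ | $(\log(1/\beta))^{1/2-\nu/d}$ |

The middle row is the Sobolev example of [10]. Its lower bound uses the small ball theorem for the Brownian sheet. For $d=1$ we need Talagrand's theorem [20], and for $d\ge2$ we need its extension in the recent preprints [4, 21].

There is a large literature on private functions. For example, [15] extends (1) to Banach spaces, [18] shows that elliptical noise of infinite rank cannot give $\beta=0$, and [14] obtains $\beta=0$ under a stronger, weighted $\ell_1$ notion of sensitivity. A lower bound of order $\Delta/\alpha$ for function release appears in [1]. For finite sets of linear queries, geometric bounds are given in [11, 17, 8]. When $\beta>0$ those bounds leave a gap of at least $\sqrt{\log(1/\beta)}$, which is the whole range studied here. The sharp dependence on $\beta$ for one-way marginals is found in [19].

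Our proofs use several earlier ideas. Packing bounds and noise with a Lipschitz log-density are used in [11], and the reduction to additive noise by averaging over databases goes back to [2]. The link between small balls and metric entropy is due to Kuelbs and Li [12]. The passage from an eigenvalue to a set of small perimeter is Cheeger's [7], and Naor [16] uses related ideas for random partitions of normed spaces.

*Outline.* Section 2 fixes notation. Section 3 proves the upper and lower bounds. Section 4 applies them to particular kernels, and Section 5 gives a simple optimal algorithm for the Sobolev example.

## 2 Differential Privacy and Small Balls

An algorithm with output distributions $\{P_D\}$ is $(\alpha,\beta)$-differentially private, or $(\alpha,\beta)$-DP, if $P_D(A)\le e^\alpha P_{D'}(A)+\beta$ for all measurable $A$ and all $D,D'$ that differ in one record. Throughout, $0<\alpha\le1$ and
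$$p=\log(1/\beta)\ge1.$$
If $D$ and $D'$ differ in at most $s$ records, iteration gives
$$P_D(A)\le e^{s\alpha}\big(P_{D'}(A)+s\beta\big).\tag{2}$$
A sufficient condition for $(\alpha,\beta)$-DP is that $\log(dP_D/dP_{D'})\le\alpha$ with $P_D$-probability at least $1-\beta$, for all adjacent pairs [10].

Let $T$ be a compact metric space and $K$ a continuous kernel with $\max_xK(x,x)=1$. We assume that $G$ has continuous paths. We write $\|\cdot\|$ for the uniform norm on $C(T)$, $|\cdot|$ for the norm of the RKHS $\mathcal H$, and $\mathcal H_1$ for the unit ball of $\mathcal H$. Thus $\|h\|\le|h|$. Constants implied by $\lesssim$ and $\asymp$ depend only on $K$.

Our lower bounds concern the mean of functional data.

**Definition 2.1.** For $D=(h_1,\dots,h_n)\in\mathcal H_1^n$ let $\bar h_D=n^{-1}\sum_ih_i$. Let $R_n=R_n(\alpha,\beta)$ be the infimum of those $r$ for which some $(\alpha,\beta)$-DP algorithm has $P(\|\tilde f_D-\bar h_D\|\le r)\ge3/4$ for every $D$.

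The mean has sensitivity $\Delta=2/n$.

### 2.1 Small Ball Probabilities

Define
$$\varphi(\epsilon)=-\log P(\|G\|\le\epsilon),\qquad \psi(\epsilon)=-\log P\Big(\sup_{t\le1}\|W_t\|\le\epsilon\Big).$$
Then $q(\beta)$ is the least $\epsilon$ with $\psi(\epsilon)\le p$. Since $W_1$ is distributed as $G$, we have $\varphi\le\psi$. Since $W_t(x)$ is a standard Brownian motion for some $x$, we have $\psi(\epsilon)\gtrsim\epsilon^{-2}$. Asymptotic statements about $\varphi$ and $\psi$ refer to $\epsilon\to0$.

We use standard facts about Gaussian measures from [5]: log-concavity, the Cameron–Martin formula, Fernique's theorem, the isoperimetric inequality, and Anderson's inequality. The last says that translating a symmetric convex set cannot increase its centered Gaussian measure.

A finite dimensional subspace $E\subset\mathcal H$ is a Euclidean space under $|\cdot|$. It gives decompositions
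$$G=G^E+G^\perp,\qquad W=W^E+W^\perp$$
into independent parts, where $G^E$ is standard normal and $W^E$ is standard Brownian motion in $E$. Put
$$\ell_m=\inf_{1\le\dim E\le m}\mathbb E\|G^\perp\|.$$
We always have $\ell_m\to0$. Li and Linde [13] proved that, for $a>0$,
$$\varphi(\epsilon)\lesssim\epsilon^{-a}\quad\Longrightarrow\quad \ell_m\lesssim m^{-1/a}\log m\quad(m\ge2).\tag{3}$$

Away from the exponent 2, the order of $\psi$ can be read off from that of $\varphi$.

**Lemma 2.2.**

(i) If $\varphi(\epsilon)\lesssim\epsilon^{-a}$ for some $0<a<2$, then $\psi(\epsilon)\asymp\epsilon^{-2}$.

(ii) Let $w(\epsilon)=\epsilon^{-a}\log^b(1/\epsilon)$ with $a>2$. Then $\varphi\asymp w$ if and only if $\psi\asymp w$.

We prove this in the appendix.

## 3 The Least Noise for Functions

### 3.1 An Upper Bound via a Tilted Gaussian Process

We pull the Gaussian process towards a small convex set $A$. Privacy limits the strength of the pull to about $\sqrt p$. This is enough to hold the process in $A$, provided that the Gaussian perimeter of $A$ is at most about $\sqrt p$ times its measure. The process $W$ supplies such a set.

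**Proposition 3.1.** There is a random continuous function $Z$ with $P(\|Z\|\le4q(\beta))\ge3/4$ such that, for every family $\{f_D\}\subset\mathcal H$ of sensitivity at most $\Delta$, the release of
$$\tilde f_D=f_D+\frac{18\Delta\sqrt p}{\alpha}\,Z$$
is $(\alpha,\beta)$-DP.

*Proof.* Write $q=q(\beta)$ and choose $E$ with $P(\|G^\perp\|\le q)\ge7/8$. Let $\mu$ be the standard Gaussian measure on $E$, and let $\Omega=\{x\in E:\|x\|<3q\}$.

*The set.* By Anderson's inequality, $\sup_{t\le1}\|W_t^E\|\le q$ with probability at least $\beta$. On that event the stationary Ornstein–Uhlenbeck process $e^{-s}W^E_{e^{2s}}$ stays in $\Omega$ for $-1\le s\le0$.

Let $S_t$ be the semigroup of this process killed on leaving $\Omega$. It is self-adjoint on $L^2(\Omega,\mu)$, with Dirichlet form $\int|\nabla u|^2d\mu$ on $H^1_0(\Omega)$. Put $u=S_{1/2}1$, extended by zero. Let $\omega$ be the spectral measure of the function $1$, which has mass at most one. Then
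$$\int u^2d\mu=\int e^{-\lambda}d\omega(\lambda)=\langle1,S_11\rangle\ge\beta,\qquad \int|\nabla u|^2d\mu=\int\lambda e^{-\lambda}d\omega(\lambda).$$
Apply Jensen's inequality to $\lambda=\log e^\lambda$ under the probability measure proportional to $e^{-\lambda}d\omega$. This gives $\int|\nabla u|^2d\mu\le p\int u^2d\mu$, so by Cauchy–Schwarz
$$\int|\nabla(u^2)|\,d\mu\le2\sqrt p\int u^2d\mu.$$
By the coarea formula, the closure $A$ of some level set $\{u^2>t\}$, $t>0$, has $\mu(A)>0$ and Gaussian perimeter at most $2\sqrt p\,\mu(A)$.

Now $u(x)$ is the probability that a Gaussian path, translated linearly in $x$, lies in a symmetric convex set of paths. So $u$ is even and log-concave, and $A\subset\overline\Omega$ is symmetric and convex.

Let $A_r=\{x\in E:\operatorname{dist}(x,A)\le r\}$, with distance measured in $|\cdot|$. By log-concavity of $\mu$, the function $\log\mu(A_r)$ is concave in $r$. Its right derivative at zero is at most $2\sqrt p$. Hence
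$$\mu(A_r)\le e^{2\sqrt p\,r}\mu(A).$$

*The noise.* Let $V(x)=16\sqrt p\,\operatorname{dist}(x,A)$, and draw $\xi$ with density proportional to $e^{-V}$ relative to $\mu$. Since
$$\int e^{-V}d\mu=\int_0^\infty16\sqrt p\,e^{-16\sqrt p\,r}\mu(A_r)\,dr\le\tfrac87\,\mu(A),$$
we have $P(\xi\in A)\ge7/8$. Let $Z=\xi+G^\perp$, with independent summands. Then $\|Z\|\le4q$ with probability at least $3/4$.

*Privacy.* The law $\nu$ of $Z$ has density proportional to $e^{-V(G^E)}$ relative to the law of $G$. For $h\in\mathcal H$, let $\nu_h$ be the law of $Z+h$, and let $\langle z,h\rangle$ be the measurable extension of the RKHS inner product. The Cameron–Martin formula and the Lipschitz property of $V$ give
$$\log\frac{d\nu}{d\nu_h}(z)\le16\sqrt p\,|h|-\langle z,h\rangle+\tfrac12|h|^2 .$$
Write $h^E$ for the projection of $h$ on $E$. The same formula, together with Anderson's inequality for the level sets of $V$, gives
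$$\mathbb Ee^{\langle Z,h\rangle}=e^{|h|^2/2}\,\frac{\mathbb Ee^{-V(G^E+h^E)}}{\mathbb Ee^{-V(G^E)}}\le e^{|h|^2/2}.$$
This holds for every $h$, so $-\langle Z,h\rangle\le\sqrt{2p}\,|h|$ with probability at least $1-\beta$.

After rescaling, adjacent databases correspond to $|h|\le\alpha/(18\sqrt p)$. With probability at least $1-\beta$ the log ratio is therefore at most $(16+\sqrt2)\alpha/18+\alpha^2/648\le\alpha$. ∎

### 3.2 A Lower Bound via Packing

Packing suffices away from the exponent 2. The entropy estimate in the next proof is that of [12].

**Proposition 3.2.** Suppose that $p\ge20$, $\beta\le\alpha^2$ and $\alpha n\ge p$. Then $\alpha nR_n\ge1/4$. Moreover, whenever $\varphi(2\epsilon)\ge p$,
$$\alpha nR_n\ge\frac{p\,\epsilon}{24\sqrt{\varphi(\epsilon)}}.$$

*Proof.* Note that $\beta/\alpha\le e^{-p/2}$. Let $D(h)$ consist of $s$ copies of $h$ and $n-s$ zeros.

First take $s=\lfloor1/\alpha\rfloor$ and $h=K(x,\cdot)$, where $K(x,x)=1$. If $nR_n<s/2$, some private algorithm has an event of probability at least $3/4$ under $D(h)$ and at most $1/4$ under $D(0)$. By (2), $3/4\le e(1/4+e^{-p/2})$, which is false. This proves the first claim.

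Next let $\lambda=\sqrt{2\varphi(\epsilon)}$, and let $B$ be the unit ball of $C(T)$. The isoperimetric inequality gives $P(G\in\lambda\mathcal H_1+\epsilon B)\ge1/2$. Take a maximal set $h_1,\dots,h_M\in\mathcal H_1$ whose mutual uniform distances exceed $\epsilon/\lambda$. The balls $\lambda h_i+2\epsilon B$ cover $\lambda\mathcal H_1+\epsilon B$. Each has probability at most $e^{-p}$ by Anderson's inequality, so $M\ge e^p/2$.

Take $s=\lfloor p/(4\alpha)\rfloor$ and suppose that $nR_n<s\epsilon/(2\lambda)$. Then some private algorithm has disjoint success events for $D(h_1),\dots,D(h_M)$. One of them has probability at most $1/M$ under $D(0)$. By (2),
$$\tfrac34\le e^{p/4}\big(2e^{-p}+\tfrac p4e^{-p/2}\big),$$
which is false. Since $s\ge p/(8\alpha)$, the second claim follows. ∎

### 3.3 A Lower Bound via Brownian Motion

For the Sobolev kernel on $[0,1]$ we have $\varphi(\epsilon)\asymp\epsilon^{-2}$, and Proposition 3.2 gives only a constant. To go further, we show that an accurate private algorithm forces Brownian motion to have a good chance of staying in a small ball.

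The first step extracts from the algorithm a noise distribution that is stable under all short shifts at once. Identify an $m$-dimensional subspace $E\subset\mathcal H$ isometrically with $\mathbb R^m$, and put
$$\mathcal L=\frac1{2\sqrt m}\,\mathbb Z^m,\qquad N=\{v\in\mathcal L:|v|\le1\}.$$
Let $Q_z$ be the closed lattice cube centered at $z\in\mathcal L$. Its points lie within Euclidean distance $1/4$ of $z$. The Euclidean unit ball has volume at most $(2\pi e/m)^{m/2}$, so comparing volumes gives $\#N\le11^m$.

**Lemma 3.3.** Suppose that $\beta\le\alpha^2$, $6m\le\min\{p,\log(\alpha n)\}$ and $r>R_n$. Then there is a probability mass function $\pi$ on $\mathcal L$ with
$$\sum_{\|z\|\le2\alpha nr}\pi(z)\ge\frac34,\qquad \sum_{z\in\mathcal L}\max_{v\in N}\pi(z+v)\le37.$$

*Proof.* Let $s=\lceil1/\alpha\rceil$, so that $1\le s\alpha\le2$. For $y\in\{0,\dots,6m\}^N$, let $D(y)$ contain $sy_v$ copies of each $v\in N$, placed in positions reserved for $v$. All other records are zero. There is room for this, since $6ms\,11^m\le e^{6m}/\alpha\le n$. Put $\theta(y)=\sum_vy_vv\in\mathcal L$.

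Run a private algorithm of error $r$ on $D(y)$ and multiply its output by $n/s$. Let $\hat\theta(y)$ be a point of $\mathcal L$ nearest to the result in the uniform norm, with ties broken by a fixed rule. With probability at least $3/4$,
$$\|\hat\theta(y)-\theta(y)\|\le2nr/s\le2\alpha nr.$$
Draw the coordinates of $Y$ independently with $P(Y_v=j)\propto e^{-|j-3m|}$ for $0\le j\le 6m$. Let $\pi$ be the law of $\hat\theta(Y)-\theta(Y)$. The first assertion follows.

Fix $v\in N$ and $A\subset\mathcal L$. If $y_v<6m$, let $y'$ be obtained by increasing $y_v$ by one. Then $\theta(y')=\theta(y)+v$ and $P(Y=y)\le eP(Y=y')$. By (2),
$$P\big(\hat\theta(y)\in\theta(y)+v+A\big)\le e^2P\big(\hat\theta(y')\in\theta(y')+A\big)+e^2s\beta.$$
We have $P(Y_v=6m)\le e^{-3m}$ and $s\beta\le2e^{-p/2}\le2e^{-3m}$. Averaging over $y$ therefore gives
$$\pi(A+v)\le e^3\pi(A)+16e^{-3m}.$$
Choose $A=\{z:\pi(z+v)>e^3\pi(z)\}$ to obtain
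$$\sum_z\big(\pi(z+v)-e^3\pi(z)\big)_+\le16e^{-3m}.$$
Finally, sum over $v\in N$:
$$\sum_z\max_{v\in N}\pi(z+v)\le e^3+16\cdot11^me^{-3m}\le37.\qquad∎$$

The maximum inside the sum lets the shift depend on the output. This is what allows us to control the full length of a gradient, with no loss in the dimension.

**Proposition 3.4.** Suppose that $\beta\le\alpha^2$ and $6m\le\min\{p,\log(\alpha n)\}$ for some integer $m\ge1$. Then for every $\epsilon>2\ell_m$,
$$\psi(2\epsilon)\le\frac{100\,(2\alpha nR_n+1)^2}{\epsilon^2}+\log2.$$

*Proof.* Choose $E$ with $\mathbb E\|G^\perp\|\le\epsilon/2$. Decreasing $m$ if necessary, assume that $\dim E=m$. Fix $r>R_n$, put $\rho=2\alpha nr$, and take $\pi$ from Lemma 3.3. On $E$ define
$$u(x)=\max_{z\in\mathcal L,\ \|z\|\le\rho}\sqrt{\pi(z)}\,\big(1-2\operatorname{dist}(x,Q_z)\big)_+,$$
where the distance is Euclidean. This is a maximum of finitely many Lipschitz functions. Since $\|\cdot\|\le|\cdot|$, it has compact support in $\Omega=\{x\in E:\|x\|<\rho+1\}$.

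Let $\kappa$ be the volume of a lattice cube. We have $u^2\ge\pi(z)$ on $Q_z$ whenever $\|z\|\le\rho$, so $\int u^2dx\ge3\kappa/4$.

If $x\in Q_w$ and $\operatorname{dist}(x,Q_z)\le1/2$, then $|z-w|\le1$, so $z-w\in N$. Thus almost everywhere on $Q_w$,
$$|\nabla u|^2\le4\max_{v\in N}\pi(w+v).$$
Hence $\int|\nabla u|^2dx\le148\kappa$. It follows that the first Dirichlet eigenvalue of the Laplacian on $\Omega$ is at most $200$.

The transition operator at time $\tau$ of Brownian motion killed outside $\Omega$ therefore has $L^2$ norm at least $e^{-100\tau}$. Its kernel is symmetric and nonnegative. By Schur's test, this norm is at most the supremum of the survival probability over all starting points. By Anderson's inequality, the origin is the best starting point. So
$$P\Big(\sup_{t\le\tau}\|W^E_t\|\le\rho+1\Big)\ge e^{-100\tau}.$$
Take $\tau=(\rho+1)^2/\epsilon^2$. By Brownian scaling, the left side equals $P(\sup_{t\le1}\|W_t^E\|\le\epsilon)$.

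Doob's inequality for the submartingale $\|W_t^\perp\|$ gives $P(\sup_{t\le1}\|W_t^\perp\|\le\epsilon)\ge1/2$. The two parts of $W$ are independent, so
$$e^{-\psi(2\epsilon)}\ge\tfrac12\exp\big(-100(\rho+1)^2/\epsilon^2\big).$$
Now let $r$ decrease to $R_n$. ∎

### 3.4 Matching Bounds

None of the three propositions assumes anything about the shape of $\psi$. We now combine them when $\psi$ is regular.

**Theorem 3.5.** Suppose that $\psi(\epsilon)\asymp\epsilon^{-a}\log^b(1/\epsilon)$ for some $a$ and $b$. There is $\beta_0>0$, depending only on $K$, such that whenever $0<\beta\le\min\{\beta_0,\alpha^2\}$ and $\log(\alpha n)\ge\sqrt p$,
$$R_n(\alpha,\beta)\;\asymp\;\frac{c(\beta)\,q(\beta)}{\alpha n}\;\asymp\;\frac{p^{1/2-1/a}(\log p)^{b/a}}{\alpha n}.$$

*Proof.* Inverting $\psi$ gives $q(\beta)\asymp p^{-1/a}(\log p)^{b/a}$, and Proposition 3.1 gives the upper bound. Since $\psi(\epsilon)\gtrsim\epsilon^{-2}$, there are three cases for the lower bound. In each, $\alpha n\ge e^{\sqrt p}\ge p$.

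If $a>2$, then $\varphi\asymp\psi$ by Lemma 2.2. We may choose $\epsilon\asymp q(\beta)$ with $\varphi(2\epsilon)\ge p$ and $\varphi(\epsilon)\lesssim p$. Proposition 3.2 then gives $\alpha nR_n\gtrsim\sqrt p\,q(\beta)$.

If $a=2$ and $b=0$, the bound $\alpha nR_n\ge1/4$ suffices.

If $a=2$ and $b>0$, take $m=\lfloor\sqrt p/6\rfloor$ and $\epsilon=m^{-1/4}$. Since $\varphi\le\psi$, we may apply (3) with exponent 3, which gives $\epsilon>2\ell_m$ for large $p$. Proposition 3.4 yields
$$100(2\alpha nR_n+1)^2\ge\epsilon^2\big(\psi(2\epsilon)-\log2\big)\gtrsim(\log p)^b.$$
The right side tends to infinity, so $\alpha nR_n\gtrsim(\log p)^{b/2}$. ∎

The conditions hold in the usual setting, where $\alpha$ is fixed, $\beta$ is a negative power of $n$, and $n$ is large.

## 4 Examples

### 4.1 Functions in a Sobolev Space

Let $T=[0,1]^d$ and $K(x,y)=\exp(-\gamma\|x-y\|_1)$ with $\gamma>0$. The RKHS is the $d$-fold tensor product of $H^1[0,1]$.

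Let $B_k$ be the Brownian sheet, with covariance $\prod_{i\le k}\min(s_i,t_i)$. The small ball theorem states that for $k\ge2$,
$$-\log P\Big(\sup_{[0,1]^k}|B_k|\le\epsilon\Big)\asymp\epsilon^{-2}\log^{2k-1}(1/\epsilon).\tag{4}$$
The upper bound in (4) is in [6]. The lower bound is due to Talagrand [20] for $k=2$. For $k\ge3$ we quote it from the preprints [4] and [21, Section 8.3].

**Corollary 4.1.** For this kernel, under the conditions on $\alpha,\beta,n$ in Theorem 3.5,
$$R_n(\alpha,\beta)\asymp\frac{(\log\log(1/\beta))^{d+1/2}}{\alpha n}.$$

*Proof.* Comparing covariances, we may write
$$W_t(x)=e^{-\gamma(x_1+\dots+x_d)}B_{d+1}\big(t,e^{2\gamma x_1},\dots,e^{2\gamma x_d}\big).$$
So $\sup|W|$ is within constant factors of the supremum $M$ of $|B_{d+1}|$ over $[0,1]\times[1,e^{2\gamma}]^d$.

Clearly $M$ is at most the supremum over $[0,1]\times[0,e^{2\gamma}]^d$. Conversely, take rectangular increments from $(1,\dots,1)$ in the last $d$ variables. They form a Brownian sheet on $[0,1]\times[0,e^{2\gamma}-1]^d$ that is bounded by $2^dM$.

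By scaling and (4), $\psi(\epsilon)\asymp\epsilon^{-2}\log^{2d+1}(1/\epsilon)$. Apply Theorem 3.5. ∎

**Remark 4.2.** The appeal to (4) cannot be avoided. By Proposition 3.1, the lower bound of Corollary 4.1 implies $q(\beta)\gtrsim p^{-1/2}(\log p)^{d+1/2}$, which is the lower bound in (4) for $k=d+1$.

Without [4, 21], one may use the earlier lower bound of [3]. It has exponent $2k-2+\eta$ in (4), for some $\eta=\eta(k)>0$. Proposition 3.4 then gives the exponent $d+\eta/2$.

**Remark 4.3.** An $(\alpha,0)$-DP algorithm is $(\alpha,\beta)$-DP for every $\beta$. Taking $m=\lfloor\log(\alpha n)/6\rfloor$ and $\epsilon=m^{-1/4}$ in Proposition 3.4 shows that its error for the mean is at least of order $(\log\log(\alpha n))^{d+1/2}/(\alpha n)$. In particular, no additive noise with continuous paths gives $(\alpha,0)$-DP for all families of unit sensitivity in this space.

### 4.2 Matérn and Gaussian Kernels

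The RKHS of the Matérn kernel with smoothness $\nu$ on $[0,1]^d$ is $H^{\nu+d/2}$, up to equivalence of norms. Its unit ball has metric entropy of order $\epsilon^{-2d/(2\nu+d)}$ in the uniform norm [9].

By [12, 13], entropy of order $\epsilon^{-2a/(2+a)}$ is equivalent to $\varphi(\epsilon)\asymp\epsilon^{-a}$, and the same holds for upper bounds alone. Here $a=d/\nu$. Lemma 2.2 and Theorem 3.5 give
$$\alpha nR_n\asymp\begin{cases}p^{1/2-\nu/d},&\nu<d/2,\\ 1,&\nu>d/2.\end{cases}$$

For instance, $\exp(-\gamma\|x-y\|_2)$ has $\nu=1/2$ and gives $p^{1/2-1/(2d)}$ for $d\ge2$. Replacing the $\ell_1$ distance in the kernel by the $\ell_2$ distance thus turns a power of $\log\log(1/\beta)$ into a power of $\log(1/\beta)$.

The RKHS of a Gaussian kernel with fixed bandwidth embeds in all these Sobolev spaces. So Lemma 2.2(i) applies, and $\alpha nR_n\asymp1$.

## 5 Algorithms

The set $A$ in Proposition 3.1 may be hard to compute. For the kernel of Section 4.1, the optimal order is also attained by a Gaussian process with a few random variances.

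On $H^1[0,1]$ use the equivalent norm $(f(0)^2+\int f'^2)^{1/2}$. The Faber–Schauder system is an orthonormal basis for it. Level 0 is the constant 1, level 1 is $x$, and level $i\ge2$ consists of $2^{i-2}$ tents of height $2^{-i/2}$ with nonoverlapping supports.

In $d$ variables, let block $j$ consist of the products of basis functions whose levels sum to $j$. If $m_j$ is its size, then
$$m_j\le(j+1)^{d-1}2^j,\qquad \sum_{e\in\text{block }j}e(x)^2\le2^d(j+1)^{d-1}2^{-j}.\tag{5}$$
Let $G_j$ be the combination of the functions in block $j$ with independent standard normal coefficients.

Assume $p\ge2$ and put $J=\lceil\log_2p\rceil$. For $j<J$, draw $\sigma_j^2$ independently from the Gamma distribution with shape $(m_j+1)/2$ and rate $\alpha^2/(8J)$. For $j\ge J$, put $\sigma_j=2c(\beta)/\alpha$.

**Proposition 5.1.** Suppose that $\{f_D\}$ has sensitivity at most $\Delta$ in the tensor product of the above norm. Then
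$$\tilde f_D=f_D+\Delta\sum_{j\ge0}\sigma_jG_j$$
is $(\alpha,\beta)$-DP, and $\mathbb E\|\tilde f_D-f_D\|\lesssim\Delta J^{d+1/2}/\alpha$.

*Proof.* Take $\Delta=1$ and put $\eta=\alpha/(2\sqrt J)$. For $j<J$, the coefficient vector of $\sigma_jG_j$ has density proportional to
$$\int_0^\infty v^{-1/2}e^{-|z|^2/(2v)-\eta^2v/2}\,dv\ \propto\ e^{-\eta|z|}.$$
A shift with block components $h_j$ and norm at most one changes the joint log-density of these blocks by at most
$$\eta\sum_{j<J}|h_j|\le\eta\sqrt J=\alpha/2.$$
The remaining blocks are released by (1) with parameters $(\alpha/2,\beta)$. Privacy follows by composition.

Given the $\sigma_j$, the sum over $j<J$ is a Gaussian process. By (5), its variance at every point is at most
$$2^d\sum_{j<J}\sigma_j^2(j+1)^{d-1}2^{-j}.$$
Since $\mathbb E\sigma_j^2=4J(m_j+1)/\alpha^2$, this bound has expectation $\lesssim J^{2d}/\alpha^2$. The process is multilinear on each cell of the grid of mesh $2^{-J}$, so its norm is attained at one of $(2^J+1)^d$ points. The Gaussian maximal inequality and Jensen's inequality bound its expected norm by a constant times $J^{d+1/2}/\alpha$.

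The same argument gives $\mathbb E\|G_j\|\lesssim(j+1)^{d/2}2^{-j/2}$. The blocks $j\ge J$ therefore contribute at most a constant times $\sqrt p\,J^{d/2}2^{-J/2}/\alpha\le J^{d/2}/\alpha$. ∎

At a dyadic rational point only finitely many basis functions are nonzero. Requests at such points can be answered exactly and online, by drawing each coefficient when it is first needed.

## 6 Conclusion

For kernels with regular small ball probabilities, we have found the order of the least uniform error that a bound on RKHS sensitivity can guarantee. The Gaussian process mechanism exceeds it by a factor of order $1/q(\beta)$.

The comparison is asymptotic in $\beta$, and we have not tried to make the constants competitive at practical values. The lower bounds concern the mean of curves, and particular families such as density estimators may need less noise. It remains open how far the regularity assumption in Theorem 3.5 can be weakened, and what the exact order in $n$ is for the Sobolev example when $\beta=0$.

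## 7 Appendix

**Proof of Lemma 2.2.** The Lévy–Ciesielski expansion gives
$$W_t=\sum_{j\ge0}\sum_i\Lambda_{ji}(t)G_{ji},$$
where the $G_{ji}$ are independent copies of $G$. For each $j$ there are at most $2^j$ functions $\Lambda_{ji}$, with nonoverlapping supports and height at most $2^{-j/2}$. Requiring $\|G_{ji}\|\le r_j$ for all $j$ and $i$ shows that
$$\psi\Big(\sum_j2^{-j/2}r_j\Big)\le\sum_j2^j\varphi(r_j).\tag{6}$$
By Fernique's theorem, $\varphi(r)\lesssim e^{-cr^2}$ for $r\ge1$ and some $c>0$.

(i) Choose $1/2<\theta<1/a$ and an integer $k\ge0$. Put $r_j=2^{-\theta(k-j)}$ for $j<k$, and $r_j=2^{(j-k)/4}$ for $j\ge k$. The radius in (6) is then $\lesssim2^{-k/2}$, and the right side is $\lesssim2^k$. Hence $\psi(\epsilon)\lesssim\epsilon^{-2}$. The reverse bound always holds.

(ii) Either hypothesis implies $\varphi\lesssim w$. Choose $2<a'<a$ and $1/a'<\theta<1/2$. Then $\varphi(t\epsilon)\lesssim t^{-a'}w(\epsilon)$ for all $t\ge1$ and all small $\epsilon$.

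Take $r_j=2^{\theta j}\epsilon$ in (6), and split the sum at an arbitrary $k\ge0$. For a constant $C$ independent of $k$ and $\epsilon$,
$$\psi(C\epsilon)\le2^k\varphi(\epsilon)+C\,2^{-(\theta a'-1)k}\,w(\epsilon).$$
If $\varphi\asymp w$, take $k=0$ to get $\psi\lesssim w$. Also $\psi\ge\varphi\gtrsim w$.

If $\psi\asymp w$, take $k$ to be a constant so large that the last term is at most $\psi(C\epsilon)/2$. Then $\varphi\gtrsim w$. ∎
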